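# Optimal synchronization of excitatory and inhibitory neurons: an asymmetric critical point of the weakly coupled mean field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of the heterogeneous mean field of integrate-and-fire neurons with short-term plasticity show a band of inhibitory fractions $f_I$ around $1/2$ where all neurons seem to share one frequency. We ask whether this band is a phase, and how its synchrony arises. At any coupling and for any in-degree densities, we prove that all neurons can fire stably with one period only if $f_I=1/2$ and the field vanishes. We then study steady single-peaked rhythms of the averaged weak-coupling equation. We assume that the in-degree densities are continuous and positive on closed intervals, and that facilitation makes every inhibitory neuron more responsive than every excitatory one. For $f_I>1/2$ we also assume that the firing period exceeds twice the time to peak of a postsynaptic potential. Such rhythms exist for all small $\delta=|1-2f_I|>0$, and their Kuramoto parameter $R$ tends to one as $\delta\to0$. Below balance, $1-R$ is of order $\delta^{1/3}$, the volley is exponentially narrow in $\delta^{-2/3}$, and the locked fraction tends to zero. Above balance, $1-R$ is of order $\delta/\ln(1/\delta)$ and the locked fraction tends to one. Stability under collective perturbations is not addressed.

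## I. Introduction

Structural disorder usually works against synchrony. Neurons with different numbers of inputs fire at different rates, and only some of them can follow a common rhythm. The Heterogeneous Mean-Field (HMF) description [2,3] captures this division into locked and unlocked neurons for dense networks of leaky integrate-and-fire (LIF) units with short-term plasticity [4].

Di Volo, Burioni, Casartelli, Livi and Vezzani [1] added an inhibitory population and found an exception. In a band $0.45\lesssim f_I\lesssim0.55$, which they call *optimal synchronization*, the interspike interval appears not to depend on the degree. Most neurons fire together, and the field is small apart from narrow peaks. Bertolotti *et al.* [5] located the balance point for networks with inhibitory hubs, and found numerically that the Kuramoto parameter approaches one there.

Counting neurons does not explain these observations. Equal numbers cancel the mean of the field, but not necessarily its oscillation. Moreover, a cancelled field exerts no force that could bring the neurons together. In this paper we ask whether optimal synchronization is a phase or a single point, and by what laws it is approached.

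The closest analytic work concerns other settings. Tsodyks, Mitkov and Sompolinsky [6] showed that weak disorder in the currents destroys complete locking in excitatory LIF networks; see also [7]. Our self-consistency scheme is Kuramoto's [8], which was applied to distributed coupling strengths in [9,10]. Hong and Strogatz [11] treated attractive and repulsive outputs with sinusoidal coupling. To our knowledge, the behavior near balance has not been determined for the model of [1].

We recall the model in Sec. II. In Sec. III we show that, at any coupling, stable complete locking is confined to $f_I=1/2$.

In Sec. IV we pass to weak coupling and define steady single-peaked rhythms. Under a hypothesis (H) on the degrees, we prove that their field never changes sign and that none exists at $f_I=1/2$.

Sections V and VI contain the main results. We construct such rhythms on both sides of balance and find the asymptotics of all of them, as summarized in the table. The last column also needs the condition $T_0>2T_*$ of Sec. II, which holds for the parameters of [1].

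| | $f_I\uparrow1/2$ | $f_I\downarrow1/2$ |
|---|---|---|
| order of $1-R$ | $\delta^{1/3}$ | $\delta/\ln(1/\delta)$ |
| locked fraction | $\to0$ | $\to1$ |
| shift of the collective period | $\exp[-(C+o(1))\delta^{-2/3}]$ | order $\delta$ |

Section VII discusses the limits of the analysis.

## II. Heterogeneous mean field for excitatory and inhibitory LIF neurons

A neuron has a type $\dagger\in\{E,I\}$ and an in-degree density $k\in(0,1]$. The two types have fractions $f_E=1-f_I$ and $f_I$, and degree densities $P_E$ and $P_I$. The HMF equations of [1] are

$$\dot v=a-v+gkY_\dagger(t),\qquad Y_\dagger=f_E\langle y^\dagger\rangle_E-f_I\langle y^\dagger\rangle_I,\tag{1}$$

with a spike and a reset to $0$ at $v=1$. Here $a>1$, and the free period is $T_0=\ln[a/(a-1)]$. The variable $y^\dagger$ is the active resource of a synapse onto a target of type $\dagger$. The brackets average over presynaptic neurons.

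We need two properties of the synaptic model [4]:

- Between spikes, $y^\dagger$ decays at the rate $\lambda=1/\tau_{\rm in}$, which we take larger than one.
- In the periodic regime of period $T$, each spike raises $y^\dagger$ by an amount $J_\dagger(T)>0$ that depends only on $T$ and on the type of the target.

Facilitation is measured by $\gamma=J_I(T_0)/J_E(T_0)$. The parameters of [1] give $\lambda=5$, $T_0\approx1.47$ and $\gamma\approx5.6$.

Let $\dot W_\dagger+W_\dagger=Y_\dagger$. The quantity $e^t(a+gkW_\dagger-v)$ is constant between spikes, so consecutive spike times $t<t'$ satisfy

$$e^{t'}\,[a-1+gkW_\dagger(t')]=e^{t}\,[a+gkW_\dagger(t)].\tag{2}$$

Suppose that all neurons and synapses have period $T$, with one spike per period. Let $\nu_E,\nu_I$ be the distributions of the firing phase $x=t \bmod T$. Then we may take $W_\dagger=J_\dagger W$, where $W$ is the periodic solution of

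$$LW=f_E\nu_E-f_I\nu_I,\qquad L=(\partial_x+1)(\partial_x+\lambda)=\partial_x^2+\beta\partial_x+\lambda,\tag{3}$$

and $\beta=1+\lambda$. We use three elementary properties of this overdamped operator (cf. [13]).

**(L1)** If $u$ vanishes at both ends of an interval and $Lu\ge0$ inside, then $u\le0$. Indeed, $e^xu$ is a convex function of $e^{-(\lambda-1)x}$.

**(L2)** If $u(0)\ge0$, $u'(0)=0$ and $Lu\ge0$ for $x>0$, then $u(x)\ge u(0)e^{-x}$. Indeed, $e^{\lambda x}(u'+u)$ is nondecreasing, so $u'+u\ge0$.

**(L3)** A solution of $Lu=0$ cannot be positive and nondecreasing on an interval longer than $T_*=\ln\lambda/(\lambda-1)$. To see this, write $u=c_1e^{-x}-c_2e^{-\lambda x}$. The conditions at $x=0$ give $0<c_2<c_1$, and $u'(x)\ge0$ then gives $e^{(\lambda-1)x}<\lambda$.

The constant $T_*$ is the time to peak of a postsynaptic potential. In [1], $T_*\approx0.40$, so $T_0>2T_*$.

## III. Complete locking at arbitrary coupling

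Call a solution of (1) *completely locked* if all neurons and synapses have a common period $T$, with one spike per period, and almost no neuron fires at a linearly unstable phase of the map (2).

**Theorem 1.** *Let $g>0$, and let $P_E,P_I$ be arbitrary densities. A completely locked state exists if and only if $f_I=1/2$. Every such state has $T=T_0$, $\nu_E=\nu_I$ and $Y_E=Y_I=0$.*

*Proof.* Put $X=1/(1-e^{-T})$. By (2), every firing phase satisfies $gkJ_\dagger W(x)=X-a$.

Suppose first that $X\ne a$. The phase and type of a neuron then determine its degree. Hence $\nu_E$ and $\nu_I$ have no atoms, and $W\in C^1$. The multiplier of (2) is

$$\frac{X-1+e^{-T}gkW_\dagger'}{X-1+gkW_\dagger'}.$$

The denominator is $\dot v$ at threshold, so it is nonnegative. The multiplier therefore exceeds one wherever $W'<0$, and almost no neuron fires there.

On each component of $\{W'<0\}$, the function $W'$ thus solves $Lu=0$ and vanishes at the ends. By (L1) there is no such component. So $W$ is constant, and each type has a single degree. This contradicts the existence of densities.

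Hence $X=a$, that is, $T=T_0$, and all neurons fire at zeros of $W$. Applying (L1) on the components of $\{W\neq0\}$ gives $W=0$. Equation (3) now yields $f_E=f_I$ and $\nu_E=\nu_I$. Conversely, if $f_I=1/2$, free firing with $\nu_E=\nu_I$ produces no field and has multiplier one. ∎

In this sense the band reduces to a point. At that point any common phase distribution is allowed, including the uniform one. To see what selects synchrony, we study the limit $f_I\to1/2$.

## IV. Collective rhythms at weak coupling

For small $g$, Eq. (2) gives $t'-t=T_0-gkW_\dagger(t)/[a(a-1)]+O(g^2)$. To leading order, each spike releases $J_\dagger(T_0)$. In the slow time $\tau=gJ_Et/[a(a-1)T_0]$, standard first-order averaging [8,12] gives

$$\frac{dx}{d\tau}=-qW(x,\tau),\qquad LW=f_E\nu_E-f_I\nu_I.\tag{4}$$

Here $q=k$ for excitatory neurons and $q=\gamma k$ for inhibitory ones. **All results below concern Eq. (4).** From now on $T=T_0$, and $x$ lies on the circle of length $T$. We take $0<f_I<1$ and assume:

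**(H)** Each of $P_E,P_I$ is continuous and positive on a closed subinterval of $(0,1]$ and vanishes outside it. Moreover, $\gamma\min k_I>\max k_E$.

For $\gamma=5.6$, the inequality holds whenever the inhibitory degrees exceed $0.18$. Thus (H) covers the power laws of [1], and its Gaussians truncated at three standard deviations. Under (H), $r=1/q$ ranges over $[r_1,r_2]$ for inhibitory neurons and over $[r_3,r_4]$ for excitatory ones, with $0<r_1<r_2<r_3<r_4$.

Consider a steady field $W=\zeta V(x+\zeta c\tau)$, with $\zeta=\pm1$ and $c>0$. The drift $c$ measures the shift of the collective period from $T_0$. In the moving frame,

$$dx/d\tau=\zeta q\,[w-V(x)],\qquad w=cr.$$

We call $w$ the *level* of the neuron and write $w_j=cr_j$. Let $m(w)$ be the density of levels, counted negatively for inhibitory neurons. Then $\int|m|=1$ and $\int m=1-2f_I$.

Suppose that $V$ is single-peaked: $V'$ vanishes at exactly two points, where $V$ takes its minimum $A$ and its maximum $B$. We place the minimum at $x=0$ and write $|x|$ for the distance from it. The circle splits into the *locking arc*, where $\zeta V'>0$, and the *free arc*. We label them $\chi=1$ and $\chi=0$.

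A neuron with $A<w<B$ is locked. It sits at the attracting solution of $V(x)=w$, which lies on the locking arc. A neuron with $w\notin[A,B]$ is unlocked. It slips at frequency $q\omega(w)$ and has the invariant phase density $\omega(w)/|V-w|$, where

$$\frac1{\omega(w)}=\oint\frac{dx}{|V-w|}.$$

Self-consistency in (4) now reads

$$V''+[\beta-\chi m(V)]V'=F(V),\qquad F=\zeta S-\lambda V,\qquad S(V)=\int_{w\notin[A,B]}\frac{m(w)\,\omega(w)}{|V-w|}\,dw.\tag{5}$$

A **rhythm** is a single-peaked $C^1$ solution of (5) with bounded $V''$. Its Kuramoto parameter is $R=|\int e^{2\pi ix/T}d\nu|$, where $\nu=f_E\nu_E+f_I\nu_I$.

Boundedness of $V''$ follows from a weaker condition. If $F$ has at worst a logarithmic singularity at $A$, then $|V'|\le C(V-A)^{1/3}$, and so $\omega(w)\le C(A-w)^{1/3}$. The same holds at $B$. Hence $F$ is continuous on $[A,B]$, $V''$ is bounded, and $F(A)\ge0\ge F(B)$.

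Let $p_\chi(V)=|V'|$ on arc $\chi$. In equations for $p_\chi$, primes denote $d/dV$. Equation (5) becomes

$$(p_0^2/2)'=F+\zeta\beta p_0,\qquad (p_1^2/2)'=F+\zeta(m-\beta)p_1.\tag{6}$$

The difference $\Delta=(p_1^2-p_0^2)/2$ vanishes at $A$ and $B$, and

$$\zeta\Delta'=mp_1-\beta(p_0+p_1)=(m-2\beta)p_1+\frac{2\beta\Delta}{p_0+p_1}.\tag{7}$$

Since $\int dV/p_\chi\le T$, the last term can be removed by a positive integrating factor $\mu$. We obtain

$$\int_A^Bmp_1\,dV=D:=\beta\int_A^B(p_0+p_1)\,dV,\qquad \zeta(\mu\Delta)'=\mu\,(m-2\beta)\,p_1.\tag{8}$$

**Theorem 2.** *Assume (H). Every rhythm has $V>0$, $\zeta={\rm sgn}(1-2f_I)$ and*

$$\lambda\oint V\,dx=\delta:=|1-2f_I|.\tag{9}$$

*There is no rhythm at $f_I=1/2$. If $f_I<1/2$, then $w_3<A<w_4$. If $f_I>1/2$, then $w_1<A<w_4$.*

*Proof.* By (8), some excitatory neurons are locked, so $A<w_4$ and $B>w_3$.

Let $\zeta=1$ and suppose $A\le w_3$. All levels below $A$ are inhibitory and all levels above $B$ are excitatory, so $S'\ge0$. On the free arc, $u=-V'$ is positive, vanishes at the ends, and satisfies $Lu=S'(V)u\ge0$. This contradicts (L1).

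Let $\zeta=-1$ and suppose $A\le w_1$. Then $S\ge0$, and $F(A)\ge0$ forces $A\le0$. The free arc starts at the minimum, and $L(-V)=S\ge0$ on it. By (L2), $V\le0$ on the whole arc, which contradicts $B>w_3$.

Thus $A>0$ in both cases. Integrating (4) over the circle gives $\lambda\oint V=\zeta(1-2f_I)$. ∎

Allowing $c=0$ would add nothing, because all levels would be zero. Either no neuron would be locked, contradicting (8), or all would sit at zeros of $W$, giving $W=0$ as in Theorem 1.

Theorem 2 reproduces a pattern seen in [1]. Below balance, all inhibitory neurons and the best connected excitatory ones outrun the rhythm. Above balance, the best connected inhibitory neurons fall behind it.

From now on $\delta$ is small. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $a,\lambda,\gamma,P_E,P_I$, and $\sim$ means that the ratio tends to one. Since $c\asymp A\lesssim\delta$, we have $m\gtrsim1/\delta$ on $[w_3,w_4]$. So $m>2\beta$ exactly on that interval. As $\mu\Delta$ cannot be strictly monotone on $[A,B]$,

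$$A\ge w_3\quad\Longrightarrow\quad B>w_4.\tag{10}$$

The following estimate for the free arc is used on both sides of balance.

**Lemma.** *Let $\ell\in[0,\Lambda]$ be an increasing coordinate on $[A,B]$. Suppose that $\varphi=F\,dV/d\ell$ is integrable and decreasing, and put $\bar p=\max p_0$. Then*

$$\bar p^{\,2}\asymp\int\varphi_+\,d\ell\asymp\int\varphi_-\,d\ell,\qquad p_0^2\gtrsim\bar p^{\,2}\,\frac{\min(\ell,\Lambda-\ell)}{\Lambda}.\tag{11}$$

*Proof.* On the free arc, $h=e^{2\beta x}\asymp1$ and $hp_0^2/2=\int_0^\ell h\varphi=-\int_\ell^\Lambda h\varphi$. Use the first expression where $\varphi\ge0$ and the second where $\varphi\le0$. By monotonicity, $\int_0^\ell\varphi_+\ge(\ell/\Lambda)\int\varphi_+$, and likewise at the other end. ∎

For existence we use Schauder's theorem [14]: a continuous map of a closed convex subset of a Banach space into itself, with relatively compact image, has a fixed point. We write $[z]$ for the point nearest to $z$ in the interval allowed for a parameter.

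## V. The approach to balance from the excitatory side

Let $U$ be the solution, positive on $(0,T)$, of

$$LU=-1/U,\qquad U(0)=U(T)=0.\tag{12}$$

It is unique, because $L(U_1-U_2)>0$ wherever $U_1>U_2$, which (L1) forbids. Its existence follows from the proof below. Define

$$b=\tfrac12\big[\langle\ln(r_4-r)\rangle_I-\langle\ln(r_4-r)\rangle_E\big]>0,\qquad \varepsilon=\Big(\frac{\delta}{b\lambda\int_0^TU}\Big)^{1/3}.$$

**Theorem 3.** *Assume (H) and $f_I<1/2$. A rhythm exists for every small $\delta$. As $\delta\to0$, the following hold uniformly over all rhythms.*

*(a) $\displaystyle 1-R\sim\varepsilon\int_0^T\frac{\sin^2(\pi x/T)}{U(x)}\,dx.$*

*(b) The locked fraction is $O(\delta^{8/9})$. Each fixed class with $r<r_4$ slips at a frequency $\sim qb\varepsilon^4/2$.*

*(c) $\ln(1/c)\sim1/(2\varepsilon^2)$. For $0<t<1$, the fraction of neurons firing at $|x|>e^{-t/(2\varepsilon^2)}$ tends to $\sqrt t$.*

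*(d) $V/(b\varepsilon^3)\to U$ uniformly, while $\max V'\sim-\min V'\sim b\varepsilon^2$.*

Since $Y_E\propto V'+V$, part (d) describes peaks of order $\delta^{2/3}$ over a background of order $\delta$.

*Proof.* By Theorem 2 and (10), $w_3<A<w_4<B$. Put $r_0=(r_2+r_3)/2$, $w_0=cr_0$, $\omega_0=\omega(w_0)$, and

$$Z=V-w_0\asymp V,\qquad \ell=\ln\frac{Z}{A-w_0}\in[0,\Lambda].$$

Let $\alpha$ be the value of $\ell$ at $V=w_4$. Then $0\le\alpha\le\alpha_0:=\ln\frac{r_4-r_0}{r_3-r_0}$, and the locked fraction is $\asymp\alpha$. We can write $ZS=\sigma-\kappa$, where

$$\sigma=\int_{w<A}\frac{m(w)(w-w_0)\,\omega(w)}{V-w}\,dw,\qquad \kappa=-\int_{w<A}m\,\omega\,dw.\tag{13}$$

By (H), $m(w)(w-w_0)$ is positive and of order one on the support of $m$. Also, $\omega\lesssim\omega_0$ for all levels below $A$, and $\omega\ge\omega_0$ for inhibitory levels. Therefore

$$\omega_0e^{-\ell}\lesssim\sigma\lesssim\omega_0\ln\frac1{1-e^{-\ell}},\qquad -\frac{d\sigma}{d\ell}\gtrsim\omega_0e^{-\ell}.\tag{14}$$

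In particular, $\Phi=\sigma-\lambda VZ$ is strictly decreasing, and $\int\sigma\,d\ell\lesssim\omega_0$.

To get existence and asymptotics from the same estimates, we relax the equation. A *trial profile* is a single-peaked $C^1$ function on the circle that satisfies (9), $w_3\le A\le w_4<B$, and

$$V''+(\beta-\chi m)V'=\theta\,(\Phi-\kappa_\chi)/Z\tag{15}$$

for some constants $\theta>0$, $\kappa_0$, $\kappa_1$. A rhythm has $\theta=1$ and $\kappa_0=\kappa_1=\kappa$. The Lemma applies to trial profiles with $\varphi=\theta(\Phi-\kappa_0)$.

If $\kappa_1\le\kappa_0$, Eq. (7) acquires the nonnegative term $\theta(\kappa_0-\kappa_1)/Z$. It follows that

$$p_1\ge p_0\ \text{ on }[A,w_4],\qquad \int mp_1\,dV\le D,\qquad p_1^2\le p_0^2+2D.\tag{16}$$

If $\kappa_1=\kappa_0$, then $\mu\Delta$ first increases and then decreases, so $p_1\ge p_0$ on all of $[A,B]$.

**(i) Moderate amplitudes.** Let $\kappa_0=\kappa_1$ and $\Lambda\le\Lambda'$. With constants depending on $\Lambda'$, we have $Z\asymp\omega_0\asymp\delta$. By (11) and (14), $\bar p^{\,2}\gtrsim\theta\delta\Lambda^2$. Hence

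$$T\le2\int Z\,d\ell/p_0\lesssim\delta\Lambda/\bar p\lesssim\sqrt{\delta/\theta},$$

and $\theta\le C(\Lambda')\delta$.

**(ii) Large amplitudes.** Fix $\Lambda_0>1+\alpha_0$ so large that $\Lambda\ge\Lambda_0$ implies $A<e^{-T}B/2$. Let $\Lambda\ge\Lambda_0$ and $\theta\le1$.

The free arc starts at the maximum. On it, $LV\ge-C\max(\kappa_0,0)/B$ for as long as $V\ge e^{-T}B/2$. Applying (L2) to $V$ plus a constant gives $V\ge Be^{-T}-C'\max(\kappa_0,0)/B$ there. Since $V$ does reach $e^{-T}B/2$, we get $\kappa_0\gtrsim B^2$.

The identity $\int h\varphi\,d\ell=0$ gives $\kappa_0\Lambda\lesssim\int\sigma\,d\ell\lesssim\omega_0$. Equations (11) and (14), with $\varphi_+\le\theta\sigma$, give $\bar p^{\,2}\asymp\theta\omega_0$. Finally,

$$\frac1{\omega_0}=\int_0^\Lambda\Big(\frac1{p_0}+\frac1{p_1}\Big)d\ell\ge\frac{\Lambda}{\bar p}.\tag{17}$$

Together with (9), these bounds yield

$$\delta^2\lesssim B^2\lesssim\kappa_0\lesssim\omega_0/\Lambda\lesssim\Lambda^{-3}.\tag{18}$$

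The harmonic mean of $Z$ is at most its mean, so $\omega_0\lesssim\delta$. Thus $B^2\Lambda\lesssim\delta$ as well.

**(iii) The locked range.** Let $\kappa_1\le\kappa_0$. By (16), $D\le\beta(B-A)(2\bar p+\sqrt{2D})$. Since $B-A\le\bar pT$, this gives $D\lesssim B\bar p$. On $[A,w_4]$ we have $mZ\asymp1$, so

$$\int_0^\alpha p_0\,d\ell\lesssim D.\tag{19}$$

By (11), it follows that $\alpha^{3/2}\lesssim B\sqrt\Lambda$.

**(iv) Existence.** Fix a small $\delta$. The unknowns are $\alpha\in[0,\alpha_0]$, $\Lambda\in[\Lambda_0,1/\delta]$, and nonnegative $\rho_0,\rho_1\in L^1(0,1)$ with $\int(\rho_0+\rho_1)=T$. Set

$$V=c\,[r_0+(r_4-r_0)e^{\Lambda t-\alpha}],\qquad 0\le t\le1,$$

with $dx=\rho_1dt$ on the locking arc and $dx=-\rho_0dt$ on the free arc. Equation (9) fixes $c$. These data determine $\omega$, $\sigma$ and $\Phi$, and (14) still holds. Define

$$h_\chi=\exp\Big[2\int_0^t(\beta-\chi m)\frac{dx}{dt}\,dt\Big],\qquad \kappa_\chi=\frac{\int_0^1h_\chi\Phi}{\int_0^1h_\chi},\qquad e_\chi=\frac{\Lambda}{h_\chi}\int_0^th_\chi(\Phi-\kappa_\chi).$$

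Consider the map

$$\rho_\chi\mapsto\frac{\Lambda Z}{\sqrt{2\theta e_\chi}},\qquad \alpha\mapsto[\alpha+\kappa_0-\kappa_1],\qquad \Lambda\mapsto[\Lambda+1-\theta],$$

where $\theta$ normalizes the new total duration to $T$.

For fixed $\delta$, the functions $h_\chi^{\pm1}$ are uniformly bounded and have uniformly bounded variation. The proof of the Lemma gives $t(1-t)/C_\delta\le e_\chi\le C_\delta$, and the $e_\chi$ also have uniformly bounded variation. The map is therefore continuous, by dominated convergence. Its image is relatively compact, by Helly's selection theorem and the same domination. So it has a fixed point, which is a trial profile with $p_\chi^2=2\theta e_\chi$.

We exclude the four boundary values in turn.

- If $\alpha=0$, then $h_0$ decreases and $h_1$ increases in $t$. As $\Phi$ is strictly decreasing, $\kappa_0>\kappa_1$, and $\alpha$ is not fixed. Hence $\alpha>0$, which forces $\kappa_1\le\kappa_0$.
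- If $\Lambda>\Lambda_0$, then $\theta\le1$, and (18) excludes $\Lambda=1/\delta$.
- We have $B^2\Lambda\lesssim\delta$, by (ii) if $\Lambda>\Lambda_0$ and by (9) if $\Lambda=\Lambda_0$. So (iii) gives $\alpha<\alpha_0$, which forces $\kappa_0=\kappa_1$.
- If $\Lambda=\Lambda_0$, then $\theta\ge1$, contradicting (i).

Thus $\theta=1$. Integrating (15) around the circle gives

$$\delta=\int_A^Bm+\oint S\,dx+\frac{\kappa-\kappa_0}{\omega_0}=\delta+\frac{\kappa-\kappa_0}{\omega_0}.$$

So $\kappa_0=\kappa$, and $V$ solves (5). By (14), its force has at worst a logarithmic singularity, so $V$ is a rhythm.

**(v) The waveform.** Take any sequence of rhythms with $\delta\to0$. By (i), $\Lambda\to\infty$. Since $p_1\ge p_0$, Eqs. (11) and (17) give $1/\omega_0\asymp\Lambda/\bar p$. They also give $T\le2\int Z\,d\ell/p_0\lesssim B\sqrt\Lambda/\bar p$. With (ii), we find

$$\omega_0\asymp\bar p^{\,2}\asymp\Lambda^{-2},\qquad \kappa\asymp B^2\asymp\Lambda^{-3}.$$

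Integrating (6) down from $B$ gives $p_0^2\le2\kappa(\Lambda-\ell)+\lambda B^2$. Hence $\int p_0\,dV\lesssim B^2$, and (16) gives $D\lesssim B^2$. On both arcs, therefore,

$$B^2\min(\ell,\Lambda-\ell)\lesssim p_\chi^2\lesssim B^2(1+\Lambda-\ell),\qquad \frac{p_\chi^2}2=\int_0^\ell\sigma\,d\ell-\kappa\ell+O(\kappa).\tag{20}$$

Integrating $|dx|=Z\,d\ell/p_\chi$ and using the lower bound gives

$$V(x)\gtrsim B|x|.\tag{21}$$

The upper bound in (20) makes $(Z/B)^{3/2}$ uniformly Lipschitz. So $V/\sqrt\kappa$ has uniform subsequential limits, which vanish only at $x=0$. On compact subsets of $(0,T)$ we have $V>w_4$, $Z\sim V$ and $\sigma\lesssim\omega_0e^{-\Lambda}=o(\kappa)$. Each limit thus solves (12). Hence $V/\sqrt\kappa\to U$, and (9) gives $\sqrt\kappa\sim b\varepsilon^3$.

**(vi) The constants.** For $\ell\le\alpha_0$, Eqs. (6) and (14) give $p_0^2\gtrsim\omega_0\ell$. Since $\omega_0\asymp\delta^{4/3}$ and $D\lesssim\delta^2$, Eq. (19) yields $\alpha\lesssim\delta^{8/9}$. In particular, $A/c\to r_4$.

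At $\ell=\Lambda$, Eq. (20) gives $\int\sigma\,d\ell\sim\kappa\Lambda$. At $\ell=t\Lambda$ with $0<t<1$, it then gives $p_\chi^2\sim2\kappa\Lambda(1-t)$. It also gives $\max p_\chi^2\sim2\kappa\Lambda$. By dominated convergence in (17),

$$1/\omega_0\sim\sqrt{8\Lambda/\kappa}.\tag{22}$$

For $w=cr$ with fixed $r<r_4$, the integral for $1/\omega(w)$ has the extra factor $Z/(V-w)$. This factor is bounded and tends to one at each $t>0$. So $\omega(w)\sim\omega_0$, and within this class $t=\ell/\Lambda$ has the limiting density $1/(2\sqrt{1-t})$.

On the other hand, direct integration of (13) gives

$$\int_0^\Lambda\sigma\,d\ell=\int_{w<A}m\,\omega\,\ln\frac{(A-w_0)(B-w)}{(A-w)(B-w_0)}\,dw\sim b\,\omega_0.$$

The limit is justified because $\omega/\omega_0$ is bounded and the logarithm is bounded in $L^2(dr)$. Combining $\kappa\Lambda\sim b\omega_0$ with (22), we obtain

$$\Lambda\sim\frac1{2\varepsilon^2},\qquad \omega_0\sim\frac{b\varepsilon^4}2,\qquad \max p_\chi\sim b\varepsilon^2.$$

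This proves (b) and (d).

For (c), note that $c\asymp Be^{-\Lambda}$. Also $(V-A)/\max p_1\le|x|\lesssim V/B$, so $\ln(1/|x|)=\Lambda-\ell+O(\ln\Lambda)$ for $\ell\ge1$. The limiting density of $\ell/\Lambda$ now gives the claim.

For (a), the region $V<2w_4$ lies within $O(e^{-\Lambda})$ of $x=0$, by (21). Elsewhere $\nu$ has density $\int|m|\,\omega\,dw/(V-w)$. This is $\lesssim\varepsilon/|x|$, and it is $\sim\varepsilon/(2U(x))$ at each $x\ne0$. By dominated convergence,

$$\int\Big(1-\cos\frac{2\pi x}T\Big)d\nu\sim\varepsilon\int_0^T\frac{\sin^2(\pi x/T)}{U}\,dx.$$

The sine moment is $O(\varepsilon)$, so it changes $R$ only by $O(\varepsilon^2)$. ∎

## VI. The approach to balance from the inhibitory side

On this side the limiting waveform solves a linear problem:

$$Lu=0,\qquad u(0)=r_1,\qquad u(T)=r_4.\tag{23}$$

**Theorem 4.** *Assume (H), $T>2T_*$ and $f_I>1/2$. A rhythm exists for every small $\delta$. As $\delta\to0$, the following hold uniformly over all rhythms.*

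*(a) $\displaystyle 1-R\sim\frac{\delta}{\ln(1/\delta)}\;\frac{u'(0)^2}{\lambda\int_0^Tu}\int_0^T\frac{\sin^2(\pi x/T)}{u(x)-r_1}\,dx.$*

*(b) All excitatory neurons are locked, and the unlocked fraction is $\asymp\delta$. The locked neurons fire within a window of length $O(\delta\ln(1/\delta))$.*

*(c) $c\sim\delta/(\lambda\int_0^Tu)$, and $V/c\to u$ locally uniformly on $(0,T)$.*

*Proof.* Now $\zeta=-1$, so $V$ rises on the free arc and falls on the locking arc. Write $\Gamma=-S$, so that $F=\Gamma-\lambda V$. Let $\eta$ be the unlocked fraction, and put $K=\int_{w\notin[A,B]}|m|\,\omega\,dw$.

**(i) The range of $V$.** We first show that $B>w_4$ implies $\Gamma>0$. If $A\le w_3$, this holds because all unlocked neurons are inhibitory. If $A>w_3$, then $Z\Gamma=\kappa-\sigma$ in the notation of (13). This function is increasing, and it is positive at $A$ because $F(A)\ge0$.

Applying (L2) from the maximum now gives $B\le e^Tw_4$. Hence $V\asymp c\asymp\delta$ for every rhythm.

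Suppose $A>w_3$. Then $B>w_4$ by (10), and $\omega_0\asymp\delta$. By (14), $ZF=\kappa-\sigma-\lambda VZ$ is strictly increasing, which contradicts $F(A)\ge0\ge F(B)$.

Thus $A\le w_3$. The levels below $A$ are inhibitory and those above $B$ are excitatory, so $-F'\gtrsim K/\delta^2$. By (8), $p_1\ge p_0$ on $[A,w_3]$, and on all of $[A,B]$ if $B\le w_4$.

**(ii) Almost all neurons lock.** Apply the Lemma with $\ell=V-A$. If $B\le w_4$, the free arc lasts at least $T/2$, so (11) gives $\bar p\lesssim B-A$. If $B>w_4$, then $B-A\asymp\delta$ and $F_-\le\lambda B$, and (11) gives the same bound. Hence

$$\int_A^B|F|\,dV\lesssim(B-A)^2,$$

and the bound on $F'$ gives $K\lesssim\delta^2$.

Since $|m|\lesssim1/\delta$ and $\omega(w)\ge{\rm dist}(w,[A,B])/T$, we also have $K\gtrsim\delta\eta^2$. So $\eta\to0$. Consequently $B-A\asymp\delta$, and all unlocked levels lie within $O(\eta\delta)$ of $[A,B]$.

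The levels on one side of $[A,B]$ carry at least half of $K$. Integrating $F$ over the adjacent half of $[A,B]$ gives $K\ln(1/\eta)\lesssim\delta^2$. Thus $K=o(\delta^2)$. For each fixed $\xi>0$, it follows that $\Gamma=o(\delta)$ at distances at least $\xi\delta$ from the unlocked levels.

Suppose $B\le w_4$ along a sequence. On the free arc, $V/c$ is uniformly Lipschitz. By (11), $V$ spends a time $O(\sqrt\xi)$ within $\xi\delta$ of $A$ or $B$. A subsequential limit of $V/c$ is then a positive nondecreasing solution of $Lu=0$ on an interval of length at least $T/2>T_*$. This contradicts (L3). Hence $B>w_4$, and all excitatory neurons are locked.

Now $\eta=\oint\Gamma\,dx$. The free arc contributes

$$\int_{\rm free}\Gamma\,dx=\beta(B-A)+\lambda\int_{\rm free}V\,dx\asymp\delta.\tag{24}$$

The locking arc contributes at most as much below $w_3$, where $p_1\ge p_0$, and $o(\delta)$ above $w_3$. So $\eta\asymp\delta$.

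**(iii) The waveform.** Write $K=c^2s^2/(2\ln(1/\delta))$ with $s>0$. Put $\psi(t)=\omega(w)/\omega(w_1)$ at $w=w_1+t(A-w_1)$. Then $\psi$ is nonincreasing, $1-t\le\psi\le1$, and

$$\int_{w_1}^A|m|\,dw=\eta,\qquad \Gamma(V)=K\int_{w_1}^A\frac{|m|\psi\,dw}{V-w}\Big/\int_{w_1}^A|m|\psi\,dw.\tag{25}$$

We analyze the equation for arbitrary data $(c,\eta,s,\psi)$ of this form with $c\asymp\eta\asymp\delta$. Since $A-w_1\asymp\delta^2$, for each fixed $\xi>0$ we have

$$\int_A^{A+\xi c}\Gamma\,dV=K\,[\ln(1/\delta)+O_\xi(1)]\sim c^2s^2/2.\tag{26}$$

For a rhythm, (6) gives $\int_A^B\Gamma\,dV=\beta\int p_0\,dV+\lambda(B^2-A^2)/2\asymp\delta^2$, so $s\asymp1$. We may therefore consider sequences with $s\to s_*\in(0,\infty)$.

Start the free equation from rest at $A$, so that $p_0^2/2=\int_A^V(\Gamma-\lambda V-\beta p_0)$. The last two terms of the integrand are $O(c)$. As $\Gamma$ is decreasing, (26) gives $p_0^2\gtrsim c(V-A)/\xi$ on $[A,A+\xi c]$ when $\xi$ is small. This layer is crossed in a time $O(\xi)$ and is left with speed $c[s_*+O(\xi)+o(1)]$. Outside the layer, $\Gamma=o(\delta)$.

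Let $u_s$ solve $Lu_s=0$ with $u_s(0)=r_1$ and $u_s'(0)=s$. Letting $\xi\to0$, we conclude that $V/c\to u_{s_*}$ up to the time at which $V$ falls back to $w_4$. Here we assume that $V$ rises above $w_4$, as it does for a rhythm.

The rest of the cycle is short. On $[w_3,w_4]$ we have $-F\gtrsim\delta$ and $m-\beta\gtrsim1/\delta$. So (6) gives

$$p_1\gtrsim\max\big(\sqrt{\delta z},\,z/\delta\big),\qquad z=w_4-V.\tag{27}$$

On $[A,w_3]$, Eq. (7) gives $p_1\ge p_0\gtrsim\sqrt{\delta(V-A)}$. It also gives $p_1^2/2\ge\int_A^V|m|p_1$, whence $p_1\ge\int_A^V|m|$. So (27) holds there with $z=V-A$. The descent from $w_4$ to $A$ therefore takes a time $O(\delta\ln(1/\delta))$.

For a rhythm, this forces $u_{s_*}(T)=r_4$. Hence $u_{s_*}=u$ and $s\to s_0:=u'(0)$. With (9), this proves (b) and (c).

**(iv) The order parameter.** Before $V$ falls back to $w_4$, the measure $\nu$ has density $\Gamma\le K/(V-A)$, and $V-A\gtrsim\delta x^2$. At each $x\in(0,T)$, we have $c\Gamma/K\to1/(u-r_1)$. By dominated convergence,

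$$\int\Big(1-\cos\frac{2\pi x}T\Big)d\nu\sim\frac{2K}c\int_0^T\frac{\sin^2(\pi x/T)}{u-r_1}\,dx,$$

since the short descent contributes only $O(\delta^2\ln^2\delta)$. The sine moment is $O(\delta\ln(1/\delta))$ and enters $R$ quadratically. This proves (a).

**(v) Existence.** The value $u_s(T)$ increases with $s$, and $u_0(T)<r_1$, so $s_0>0$. The function $u'$ has at most one zero, so (L3) gives $u'(T)<0$. For $s$ near $s_0$, the function $u_s$ therefore falls through $r_4$ at a time $T(s)$ that is continuous and strictly increasing, with $T(s_0)=T$.

Put $c_0=\delta/(\lambda\int_0^Tu)$, and take data with

$$c_0/2\le c\le2c_0,\qquad \delta/C_1\le\eta\le C_1\delta,\qquad |s-s_0|\le\xi_0,$$

and $\psi$ as in (iii). With the $L^1$ topology for $\psi$, they form a compact convex set.

Define $A$ and $\Gamma$ by (25). Solve forward from rest at $A$, over the maximum and down to $w_3$. Solve the locking equation backward from rest at $A$ up to $w_3$; it gets there because $p_1\ge p_0$. The two pieces form a closed curve of duration $T'$, whose slope may jump at $w_3$. By (iii), $T'-T(s)\to0$ uniformly.

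The curve depends continuously on the data. Near $A$, the equations for $p_\chi^2$ have an integrable forcing and the integrable Lipschitz constant $O_\delta((V-A)^{-1/2})$. Elsewhere they are regular, and the crossings of $w_3$ and $w_4$ are transversal.

Computing $\omega$ from this curve, define the map

$$c\mapsto\frac{c\,\delta}{\lambda\oint V},\qquad \eta\mapsto\oint\Gamma\,dx,\qquad \psi\mapsto\frac{\omega}{\omega(w_1)},\qquad s\mapsto[s+T-T'].$$

The argument following (24) bounds $\oint\Gamma\,dx/\delta$ above and below, with constants independent of $C_1$. So the map preserves the set if we choose $\xi_0$ small, then $C_1$ large, then $\delta$ small.

At a fixed point, $s$ is not an endpoint, because $T(s)$ is increasing. Thus $T'=T$, and (9) holds. The condition on $\psi$ makes $\Gamma$ a constant multiple of $-S$, and the condition $\oint\Gamma=\eta$ makes that constant one. Finally, integrating (5) over the two pieces gives

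$$\int V''dx=\oint F\,dx-\int_A^Bm\,dw=(\eta-\delta)-(\eta-\delta)=0.$$

So the slope does not jump. By (25), the force has at worst a logarithmic singularity, and the curve is a rhythm. ∎

## VII. Conclusions and perspectives

In the HMF model of [1], stable firing of all neurons with one period occurs only at $f_I=1/2$. At weak coupling, under (H) and $T_0>2T_*$, every steady single-peaked rhythm becomes perfectly synchronous as that point is approached. Among the many field-free states available at balance, these rhythms select the synchronous one.

The mechanisms on the two sides are different. Above balance, the excitatory neurons lock and fire first, and locked inhibitory neurons cancel them just afterwards. Below balance, almost no neuron is locked. Each unlocked neuron keeps slipping, but spends nearly all its time in an exponentially narrow window. The slip frequencies are of order $\delta^{4/3}$, smaller than the field itself. A nearly flat plot of interspike interval against degree is therefore not, by itself, evidence of locking.

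Theorems 2–4 have three limitations.

1. They take the limit $g\to0$ before $f_I\to1/2$. At fixed $g$ the fields $Y_E$ and $Y_I$ are only approximately proportional, and this may cut off the exponentially small scale of Theorem 3. We do not claim these exponents at the value $g=30$ used in [1].
2. They concern single-peaked steady fields, whereas long-lived states with several groups were observed in [5].
3. Each locked neuron is stable in the given field, but we have not proved that the rhythms are unique or stable under collective perturbations.

The stability problem and the crossover at fixed coupling are the natural next questions.
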